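\documentclass[final,3p,sort&compress]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\sW}{\mathscr{W}}
\newcommand{\Span}{\operatorname{span}}
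\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\inp}[2]{\langle#1,#2\rangle}

\begin{document}

\begin{frontmatter}
\title{Failure of Uniform Stable Recovery for Continuously Differentiable and Lipschitz Functions of Several Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study stable recovery from finitely many coordinates in supremum norms that involve derivatives.
For all \(k\geq1\) and \(d\geq2\), we prove that \(C^k([0,1]^d)\) fails the uniform approximation property (UAP) and that \(W^{k,\infty}((0,1)^d)\) fails the approximation property.
It follows that the space of Lipschitz functions on a real Banach space has the approximation property only when that space has dimension at most one.
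The failure of the UAP is quantitative and persists for nonlinear coders.
There are \(\alpha,\theta>0\) such that, for all large \(n\) and every \(m\), the unit ball of some subspace of \(C^k([0,1]^d)\) of dimension at most \(n\) cannot be recovered from \(m\) coordinates with error less than \(\theta/n\) by a globally defined encoder and decoder whose Lipschitz constants have product at most \(n^\alpha\).
The same method classifies all real homogeneous differential operators with constant coefficients.
On a bounded open set, the uniform closure of the range of such an operator has the UAP if and only if it consists of all continuous fields with values in one fixed subspace.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:introduction}

Operator learning replaces a map between function spaces by the composition of an encoder, a finite-dimensional network, and a decoder \cite{Lanthaler2023}.
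Before the network is chosen, the inputs and outputs have to be recovered stably from finitely many coordinates.
Liu and Shen \cite{LiuShen2026} showed that Kolmogorov widths control the number of these coordinates, uniformly over all compact sets, exactly when the ambient space has the uniform approximation property (UAP).
Their estimate covers \(L_p\), \(C(K)\), and spaces of measures.
It does not decide three cases in which a supremum norm is combined with a differential structure.
\begin{enumerate}
\item \textbf{Smooth functions.}
A model that has to reproduce derivatives pointwise is measured in the norm of \(C^k\).
\item \textbf{Lipschitz functions.}
Solutions with corners belong to \(W^{1,\infty}\), and the Wasserstein distance between measures is defined by duality with Lipschitz functions.
\item \textbf{Constrained fields.}
A decoder for an incompressible flow or a strain tensor should produce only fields that satisfy the corresponding linear differential constraint.
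\end{enumerate}

In each case we ask whether an \(n\)-dimensional linear model can be recovered stably from a number of coordinates that depends only on \(n\).
We show that in two or more variables no such bound exists, however fast it is allowed to grow.

The UAP was introduced by Pe\l czy\'nski and Rosenthal \cite{PelczynskiRosenthal1975}, who proved it for \(L_p\).
Heinrich \cite{Heinrich1980} showed that it is self-dual, Jones \cite{Jones1985} proved it for \(H^1\) and \(BMO\), and Bourgain \cite{Bourgain1992} showed that the rank bound in \(L_p\), \(p\neq2\), is not polynomial.
In the negative direction, Szankowski \cite{Szankowski1981} proved that the bounded operators on \(\ell_2\) fail the approximation property (AP), and Huang and Xu \cite{HuangXu2026} show that the Schatten classes \(S_p\), \(p\neq2\), fail the UAP.
The cost of approximating finitely many functions of \(H^\infty\) by finite-rank operators is studied in the recent preprint \cite{Hinfty2026}.

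The first case concerns a space with good qualitative approximation.
The space \(C^k([0,1]^d)\) has a Schauder basis \cite{CiesielskiDomsta1972}, so each compact set can be recovered to any accuracy with a fixed stability bound.
For \(k\geq1\) and \(d\geq2\), it is not isomorphic to a \(C(K)\) space and has no local unconditional structure \cite{Kislyakov1975,KwapienPelczynski1980}; see the survey \cite{PelczynskiWojciechowski2003}.
These results show that the usual proof of the UAP does not apply, but they do not exclude the property.
Let \(\delta_m^\Lambda(K;X)\) be the optimal error on \(K\) for a nonlinear encoder and decoder with \(m\) coordinates whose Lipschitz constants have product at most \(\Lambda\).
This is the stable manifold width of Cohen, DeVore, Petrova, and Wojtaszczyk \cite{CDPW2022}, in the version with a globally defined encoder.
For \(X=C^k([0,1]^d)\), \(k\geq1\), \(d\geq2\), Theorem~\ref{thm:recovery} and Corollary~\ref{cor:smooth} give \(\alpha,\theta>0\) such that
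\[ \inf_{m\in\N}\ \sup_{\dim E\leq n}\delta_m^{n^\alpha}(B_E;X)\geq\frac{\theta}{n} \]
for all large \(n\).
Every \(n\)-dimensional subspace is the range of a projection of norm at most \(\sqrt n\), so a power of \(n\) is the correct scale for the stability bound.
We do not determine the best exponent.
It is asked in \cite{CDPW2022} how stable manifold widths compare with the complexity of a compact set outside Hilbert spaces.
By Corollary~\ref{cor:widths}, in these spaces they can decay arbitrarily slowly while the Kolmogorov widths decay arbitrarily fast.

In the second case even the AP fails.
Godefroy and Kalton \cite{GodefroyKalton2003} proved that the Lipschitz-free space over \(\R^d\), the predual of \(\Lip_0(\R^d)\), has the metric approximation property.
Alberti, Cs\"ornyei, Pe\l czy\'nski, and Preiss \cite{ACPP2005} proved that \(BV\) has the bounded approximation property.
Whether \(\Lip_0(\ell_2)\) has the AP is a known question; see \cite{Godefroy2015,HajekRusso2022}.
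We know of no earlier answer, for \(\ell_2\) or for \(\R^2\).
Corollary~\ref{cor:lipschitz} shows that \(\Lip_0(\cM)\) fails the AP whenever the metric space \(\cM\) contains a bi-Lipschitz copy of a planar disc.

The third case contains the other two, since a gradient is a constrained field.
Let \(\bA\) be a real homogeneous differential operator with constant coefficients, and let \(\Omega\) be a nonempty bounded open set.
Write \(C^{\bA}(\overline\Omega)\) for the uniform closure of the smooth fields \(\bA u\), and \(L_\infty^{\bA}(\Omega)\) for the corresponding space of bounded fields.
Theorem~\ref{thm:classification} states that
\[ C^{\bA}(\overline\Omega)\text{ has the UAP}\iff L_\infty^{\bA}(\Omega)\text{ has the AP}\iff C^{\bA}(\overline\Omega)=C(\overline\Omega;V)\text{ for a subspace }V. \]
No ellipticity or constant-rank condition is required.

For the proof, we construct an infinite sequence of \(n\)-tuples of fields such that no operator of moderate norm maps one tuple near a much later one.
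A uniform rank bound would produce such an operator by compactness.
The tuples come from vector-valued martingales on trees of increasing depth.
The kernel that compares two of them is made uniformly small, level by level, by adding terms that annihilate the constraint.
Several ingredients are classical.
A telescoping trace was used by Enflo \cite{Enflo1973} to disprove the AP.
Keeping a vector sum small by choosing each increment against the current sum is the idea of Blackwell's approachability theorem \cite{Blackwell1956}, and a related correction appears in Uchiyama's decomposition of \(BMO\) \cite{Uchiyama1982}.
Martingales are realized by rapid oscillations as in Bourgain's transference argument \cite{Bourgain1983} and in the laminate construction of Conti, Faraco, and Maggi \cite{ContiFaracoMaggi2005}.
The new part is the recursive model of Section~\ref{sec:models} and the decomposition of Section~\ref{sec:kernels}.

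The sections are arranged as follows.
Section~\ref{sec:constraints} defines the recovery errors and selects the directions of oscillation.
Sections~\ref{sec:models} and~\ref{sec:kernels} construct and compare the martingale models, and Section~\ref{sec:fields} transfers them to smooth fields.
Section~\ref{sec:failure} proves the main theorems, and Section~\ref{sec:consequences} applies them to classical spaces and to widths.
The appendices prove the lemmas on directions and on oscillations.

\section{Stable recovery and differential constraints}\label{sec:constraints}

All Banach spaces are real.
We write \(\abs{\cdot}\) and \(\inp{\cdot}{\cdot}\) for the Euclidean norm and inner product of vectors and matrices, and \(w\otimes v\) for the matrix \(wv^{\mathsf T}\).

\subsection{Recovery errors and approximation properties}

\begin{definition}
Let \(K\) be a compact subset of a Banach space \(X\), and let \(\Lambda\geq1\).
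\begin{enumerate}
\item The Kolmogorov width is \(d_n(K;X)=\inf_{\dim E\leq n}\sup_{f\in K}\dist(f,E)\).
\item The stable recovery error is
\[ \delta_m^\Lambda(K;X)=\inf\sup_{f\in K}\norm{f-\cR(\cC f)}. \]
The infimum is over all normed spaces \(Z\) with \(\dim Z\leq m\) and all Lipschitz maps \(\cC:X\to Z\), \(\cR:Z\to X\) with \(\Lip(\cC)\Lip(\cR)\leq\Lambda\).
\item The rank function \(k_X(\Lambda,n)\) is the least \(m\) such that every subspace of dimension at most \(n\) is fixed pointwise by a linear operator on \(X\) of norm at most \(\Lambda\) and rank at most \(m\).
It is \(\infty\) if there is no such \(m\).
\end{enumerate}
The space \(X\) has the UAP if, for some \(\Lambda\), we have \(k_X(\Lambda,n)<\infty\) for all \(n\).
It has the AP if the identity can be approximated uniformly on every compact set by bounded finite-rank linear operators.
\end{definition}

The UAP implies the AP.
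If \(m=k_X(\Lambda,n)<\infty\) and \(\dim E\leq n\), then \(\delta_m^\Lambda(B_E;X)=0\).
We use two known facts: every \(C(K)\) space has the UAP, and \(X\) has the UAP if and only if \(X^*\) has it \cite{PelczynskiRosenthal1975,Heinrich1980}.
The Gauge-UAP of \cite[Section~4]{LiuShen2026} is proved there to be equivalent to the UAP, so our results apply to it without change.

\subsection{Fields defined by a differential operator}

Let \(\bA=\sum_{\abs\beta=k}A_\beta\partial^\beta\), where \(k\geq1\) and the \(A_\beta\) are real \(N\times N_0\) matrices.
Its symbol is \(\bA(\xi)=\sum_{\abs\beta=k}A_\beta\xi^\beta\), \(\xi\in\R^d\).
Put \(\bA^{\mathsf T}=\sum_{\abs\beta=k}A_\beta^{\mathsf T}\partial^\beta\), and let \(V_{\bA}\subseteq\R^N\) be the span of all the spaces \(\ran\bA(\xi)\).

\begin{definition}
The operator \(\bA\) is \emph{constrained} if \(\ran\bA(\xi)\neq V_{\bA}\) for every \(\xi\in\R^d\).
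For a nonempty bounded open set \(\Omega\subseteq\R^d\), we use the following spaces with the supremum norm.
\begin{enumerate}
\item \(C_0^{\bA}(\Omega)\) is the closure of \(\bA C_c^\infty(\Omega)=\{\bA u:u\in C_c^\infty(\Omega;\R^{N_0})\}\).
\item \(C^{\bA}(\overline\Omega)\) is the closure of the restrictions of \(\bA C_c^\infty(\R^d)\) to \(\overline\Omega\).
\item \(L_\infty^{\bA}(\Omega)\) consists of all \(h\in L_\infty(\Omega;\R^N)\) such that \(\int\inp{h}{g}=0\) whenever \(g\in C_c^\infty(\Omega;\R^N)\) and \(\bA^{\mathsf T}g=0\).
\end{enumerate}
\end{definition}

By integration by parts, the first two spaces are contained in the third.
The third is weak-star closed and contains every bounded field of the form \(\bA u\) with \(u\) a distribution.

\begin{example}\label{ex:operators}
Let \(d\geq2\).
The operator \(\nabla^k\) on scalar functions is constrained, because its symbol has rank at most one and \(\dim V_{\nabla^k}\geq2\).
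The divergence of antisymmetric matrix fields is constrained, because its symbol has range \(\xi^\perp\) for \(\xi\neq0\).
For this operator, \(\bA^{\mathsf T}g=0\) means that \(g\) is curl-free.
A curl-free test field on a ball \(O\) is the gradient of a test function, so \(L_\infty^{\bA}(O)\) is the space of bounded divergence-free fields on \(O\).
The symmetric gradient is also constrained, since \(d<d(d+1)/2\).
\end{example}

For a constrained operator, a vector that is admissible in one direction is forbidden in another.
The next lemma expresses this by polynomials; compare the construction of potentials in \cite{Raita2019}.

\begin{lemma}\label{lem:curves}
Let \(\bA\) be constrained.
There are linearly independent \(\xi_0,\xi_1\in\R^d\), a vector \(e\in\R^{N_0}\), and a homogeneous polynomial map \(\bB:\R^d\to\R^N\) such that
\[ \bA(\xi)^{\mathsf T}\bB(\xi)=0\quad(\xi\in\R^d),\qquad \abs{\bA(\xi_1)e}=1,\qquad \inp{\bB(\xi_0)}{\bA(\xi_1)e}=1. \]
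\end{lemma}

\begin{proof}
Let \(\bA(\xi_0)\) have the maximal rank \(r\geq1\).
Choose \(\xi_1\) and \(e\) so that \(\bA(\xi_1)e\) is a unit vector outside \(\ran\bA(\xi_0)\).
By homogeneity, \(\xi_0\) and \(\xi_1\) are linearly independent.
Let \(w_0\neq0\) be the component of \(\bA(\xi_1)e\) orthogonal to \(\ran\bA(\xi_0)\).
Let \(G=G(\xi)\) consist of \(r\) columns of \(\bA(\xi)\) that are independent at \(\xi_0\), and put
\[ \bB(\xi)=\det(G^{\mathsf T}G)\,w_0-G\operatorname{adj}(G^{\mathsf T}G)\,G^{\mathsf T}w_0. \]
This map is homogeneous of degree \(2kr\), and \(G^{\mathsf T}\bB=0\).
On the dense set where \(\det(G^{\mathsf T}G)\neq0\), the columns of \(G\) span \(\ran\bA(\xi)\).
Hence \(\bA(\xi)^{\mathsf T}\bB(\xi)=0\) everywhere.
Since \(\bB(\xi_0)\) is a positive multiple of \(w_0\), it remains to normalize \(\bB\).
\end{proof}

From here to the end of Section~\ref{sec:fields}, the operator \(\bA\) is constrained.
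For \(s\in[0,1]\), put
\[ \xi_s=(1-s)\xi_0+s\xi_1,\qquad v(s)=\bA(\xi_s)e,\qquad w(s)=\bB(\xi_s). \]
Thus \(\xi_s\neq0\), \(\abs{v(1)}=1\), and \(\inp{w(0)}{v(1)}=1\).
Let \(\cW\) be the span of the vectors \(w(s)\), and let \(\cH\) be the span of the matrices \(w(s')\otimes v(s)\), where \(s,s'\in[0,1]\).

We need many directions, arranged in blocks, such that any given element of \(\cH\) is degenerate on only a bounded number of blocks.

\begin{lemma}\label{lem:directions}
There are integers \(q,c_1\geq2\), depending only on \(v\) and \(w\), with the following property.
For all integers \(D>q\) and \(n\geq1\), there are points \(s_{ij}\in[0,1]\), \(1\leq i\leq D\), \(1\leq j\leq2n\), such that every \(B\in\cH\) with \(\abs B=1\) admits a set \(S\subseteq\{1,\ldots,D\}\) of cardinality \(D-q\) for which the following hold.
\begin{enumerate}
\item If \(i\in S\), there is \(H\in\cW\otimes v(s_{ij})\) with \(\inp HB=1\) and \(\abs H\leq D^{c_1}\).
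\item If \(i,i'\in S\) and \((i,j)\neq(i',j')\), there is a multiple \(H\) of \(w(s_{i'j'})\otimes v(s_{ij})\) with \(\inp HB=1\) and \(\abs H\leq(Dn)^{c_1}\).
\end{enumerate}
\end{lemma}

We prove this lemma in \ref{app:directions}.
It is important that the first bound does not involve \(n\).

\section{Martingale models of finite depth}\label{sec:models}

We now construct a fixed number of martingale differences at every depth.
Each difference is a sign multiplied by the indicator of a rare event.
The event is decided by long random walks, whose steps are differences of the same kind at the next level.

Let \(p\) be an integer larger than a constant that depends only on \(v\) and \(w\).
For \(\ell\geq1\), put
\[ D_\ell=(p+\ell)^2,\quad M_\ell=2^{D_\ell},\quad \beta_\ell=(2D_\ell)^{q+1},\quad n_\ell=8D_\ell M_\ell^2M_{\ell+1},\quad \Gamma_\ell=32D_\ell^2M_\ell^2\beta_{\ell+1}. \]
Also put
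\[ c_2=5c_1+11,\qquad c_3=4c_2+4,\qquad n_0=M_1^{c_3+2},\qquad \Gamma_0=2n_0\beta_1/M_1. \]
Since \(p\) is large, for every \(\ell\geq1\) we have
\begin{equation}\label{eq:large-p}
D_\ell>q,\qquad 4M_\ell\leq M_{\ell+1}\leq M_{\ell+c_3}\leq M_\ell^2,\qquad \max\{8D_\ell^2,D_\ell^{c_1},\abs{w(0)}\}\leq M_\ell.
\end{equation}
Let \(s_{ij}^\ell\) be the points given by Lemma~\ref{lem:directions} for \(D=D_\ell\) and \(n=n_\ell\).

\subsection{Trees and martingale spaces}

\begin{definition}\label{def:tree}
Let \(L\geq1\).
The forest \(\cT_L\) has roots \(1,\ldots,n_0\), which form level \(1\).
A node \(I\) of level \(\ell\leq L\) has the children \((I,i,j)\), \(1\leq i\leq D_\ell\), \(1\leq j\leq n_\ell\), at level \(\ell+1\).
The children with a fixed \(i\) form the \(i\)-th \emph{block} of \(I\).
The nodes of level \(L+1\) are leaves.

The \emph{window} of \(I\) consists of \(I\) and its descendants.
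We order \(\cT_L\) linearly so that the roots are in their natural order, siblings are in lexicographic order, and the window of each node \(I\) is an interval with last element \(I\).

A root \(I\) has the \emph{type} \(s_I=1\).
A child \(J=(I,i,j)\) of a node of level \(\ell\) has the type \(s_J=s_{ij}^\ell\) if \(\ell<L\), and \(s_J=s^\ell_{i,n_\ell+j}\) if \(\ell=L\).
\end{definition}

Thus the leaves of \(\cT_L\) use the second half of the points \(s^L_{ij}\), while the same nodes in a deeper forest use the first half.

Give \(\{-1,1\}^{\cT_L}\) the uniform probability measure, and write \(x_I\) for its coordinates.
Let \(\sV_L\) be the span of the functions \(h(x)x_Iv(s_I)\), where \(I\in\cT_L\) and the scalar function \(h\) depends only on the coordinates before \(I\).
Define \(\sW_L\) in the same way with \(w\) in place of \(v\).
The space \(\sV_L\) will represent fields, and \(\sW_L\) will represent functionals that annihilate them.

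\subsection{The recursive construction}

We define functions \(a_I\in\{0,1\}\) and \(a_I^*\in[0,1]\), starting from the leaves.
They depend only on the coordinates of the descendants of \(I\), and we always write \(\phi_I=a_Ix_I\).
For a leaf, put \(a_I=1\) and \(a_I^*=0\).

Let \(I\) have level \(\ell\leq L\).
For the children \(J\) in its \(i\)-th block, we define \(\chi_J\) successively.
Put \(\chi_J=1\) if
\[ \Bigl|\sum_{J'}\chi_{J'}\phi_{J'}\Bigr|<M_\ell\qquad\text{and}\qquad\sum_{J'}a^*_{J'}\leq\Gamma_\ell, \]
where \(J'\) runs over the earlier members of the block, and put \(\chi_J=0\) otherwise.
The values \(\chi_J\) are nonincreasing along the block.
The normalized stopped walk
\[ b_{I,i}=\frac1{M_\ell}\sum_{j=1}^{n_\ell}\chi_{(I,i,j)}\phi_{(I,i,j)} \]
takes values in the finite set \([-1,1]\cap M_\ell^{-1}\mathbb Z\).
For \(S\subseteq\{1,\ldots,D_\ell\}\) of cardinality \(D_\ell-q\) and \(0\leq i\leq D_\ell\), put
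\[ P_{I,i}^S=\gamma_\ell\prod_{i'\in S,\ i'\leq i}(1+b_{I,i'}),\qquad\text{where }\gamma_\ell=\frac{2^q}{M_\ell}. \]
Let \(a_I=1\) if \(b_{I,i}=1\) for all \(i\), let \(a_I=0\) otherwise, and let \(a_I^*=\max_{S,i}P^S_{I,i}\).
For every \(S\), we have
\begin{equation}\label{eq:domination}
0\leq a_I\leq P_{I,D_\ell}^S\leq a_I^*\leq1.
\end{equation}
By telescoping the product, we obtain
\begin{equation}\label{eq:representation}
P^S_{I,D_\ell}-\gamma_\ell=\sum_Jd_J^S\phi_J,\qquad 0\leq d_J^S\leq\frac{a_I^*\chi_J}{M_\ell}.
\end{equation}
Here \(J=(I,i,j)\) runs over the children with \(i\in S\), and \(d_J^S=M_\ell^{-1}P^S_{I,i-1}\chi_J\).
This coefficient depends only on the coordinates before the window of \(J\).

For a root \(t\), put \(\chi_t=1\) if \(\sum_{t'<t}a^*_{t'}\leq\Gamma_0\), put \(\chi_t=0\) otherwise, and define \(f_t^L=\chi_t\phi_t\).
The stopping rules give, at every point,
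\begin{equation}\label{eq:caps}
\sum_{t=1}^{n_0}\chi_ta_t^*\leq\Gamma_0+1,\qquad \sum_{j=1}^{n_\ell}\chi_{(I,i,j)}a^*_{(I,i,j)}\leq\Gamma_\ell+1.
\end{equation}

The next lemma shows that the functions \(f_t^L\) do not degenerate as the depth grows.

\begin{lemma}\label{lem:nondegenerate}
If \(I\) has level \(\ell\leq L\), then \(1/(2M_\ell)\leq\E a_I\leq1/M_\ell\) and \(\E a_I^*\leq\beta_\ell/M_\ell\).
For every root \(t\), we have
\[ \frac1{4M_1}\leq\E(f_t^L)^2=\E\abs{f_t^L}\leq\frac1{M_1}. \]
\end{lemma}

\begin{proof}
Changing \(x_J\) to \(-x_J\) for all children \(J\) in one block changes the sign of the corresponding \(b_{I,i}\).
Thus the variables \(b_{I,i}\) are symmetric, and they are independent because they use disjoint coordinates.
Hence \(\E a_I\leq1/M_\ell\) and \(\E P^S_{I,i}=\gamma_\ell\).
There are at most \(D_\ell^q(D_\ell+1)\) pairs \((S,i)\), so \(\E a_I^*\leq\beta_\ell/M_\ell\).

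We prove the lower bound by induction from the leaves.
The children \(J\) of \(I\) satisfy \(\E a_J\geq1/(2M_{\ell+1})\) and \(\E a_J^*\leq\beta_{\ell+1}/M_{\ell+1}\); this is also true when they are leaves.
Fix the \(i\)-th block, and let \(J_0\) be its last member.
The summands of \(b_{I,i}\) are orthogonal, and \(\chi_J\) is independent of \(a_J\).
Therefore
\[ 1\geq\E b_{I,i}^2=\frac1{M_\ell^2}\sum_J\E\chi_J\,\E a_J\geq\frac{n_\ell\,\E\chi_{J_0}}{2M_\ell^2M_{\ell+1}}=4D_\ell\,\bP(\chi_{J_0}=1). \]
By Markov's inequality, the sum of \(a_J^*\) over the block exceeds \(\Gamma_\ell\) with probability at most \(n_\ell\beta_{\ell+1}/(M_{\ell+1}\Gamma_\ell)=1/(4D_\ell)\).
If this sum is at most \(\Gamma_\ell\) and \(\chi_{J_0}=0\), then \(\abs{b_{I,i}}=1\).
By symmetry and independence, we obtain
\[ \E a_I\geq2^{-D_\ell}\Bigl(1-\frac1{2D_\ell}\Bigr)^{D_\ell}\geq\frac1{2M_\ell}. \]
Finally, \(\E\chi_t\geq1/2\) by Markov's inequality, and \((f_t^L)^2=\abs{f_t^L}=\chi_ta_t\) is a product of independent factors.
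\end{proof}

\section{Kernel decompositions for models of different depths}\label{sec:kernels}

We next compare a model of depth \(L\) with a deeper model.
The comparison kernel will be written as a sum of uniformly small kernels and an element of \(\sW_{L'}\otimes\sV_L\).
We use the following form of Blackwell's argument \cite{Blackwell1956}.

\begin{lemma}\label{lem:blackwell}
Let \(\vartheta_1,\ldots,\vartheta_r\) be vectors in a Euclidean space, let \(\sigma_j=\vartheta_1+\cdots+\vartheta_j\) and \(\sigma_0=0\), and let \(e_j\geq0\).
If \(\inp{\vartheta_j}{\sigma_{j-1}}\leq e_j\abs{\sigma_{j-1}}\) for every \(j\), then
\[ \abs{\sigma_r}\leq\sum_{j=1}^re_j+\Bigl(\sum_{j=1}^r\abs{\vartheta_j}^2\Bigr)^{1/2}. \]
\end{lemma}

\begin{proof}
We have \(\abs{\sigma_j}^2\leq(\abs{\sigma_{j-1}}+e_j)^2+\abs{\vartheta_j}^2\).
The assertion follows by induction, since \(((a+b)^2+c^2)^{1/2}\leq a+(b^2+c^2)^{1/2}\) for \(a,b,c\geq0\).
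\end{proof}

Let \(L'>L\), \(x\in\{-1,1\}^{\cT_{L'}}\), and \(y\in\{-1,1\}^{\cT_L}\).
A function evaluated at \(x\) refers to the model of depth \(L'\), and a function evaluated at \(y\) refers to the model of depth \(L\).
For vector-valued \(G\) and \(F\), we identify \(G\otimes F\) with the matrix-valued kernel \(G(x)\otimes F(y)\).
For \(\ell<L'\), let \(\pi_\ell(x)\) be the list of all values \(x_I\) and \(b_{I,i}(x)\) with \(I\) of level at most \(\ell+1\).
It belongs to a finite set \(\Pi_\ell\) that does not depend on \(L'\).

\begin{proposition}\label{prop:kernel}
For \(L'>L\geq1\), there is a decomposition
\begin{equation}\label{eq:kernel}
\frac{M_1}{n_0}\sum_{t=1}^{n_0}f_t^{L'}(x)f_t^L(y)\,w(0)\otimes v(1)=\sum_{\ell=1}^L\Theta_\ell^L(\pi_\ell(x),y)+\Xi(x,y)
\end{equation}
with \(\Xi\in\sW_{L'}\otimes\sV_L\).
The functions \(\Theta_\ell^L\) do not depend on \(L'\), and for every \(\pi\in\Pi_\ell\) we have
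\[ \Theta_\ell^L(\pi,\cdot)\in\R^N\otimes\sV_L,\qquad \sup_y\abs{\Theta^L_\ell(\pi,y)}\leq M_\ell^{-1/2}. \]
\end{proposition}

\begin{proof}
The nodes of level at most \(L+1\) are common to the two forests.
Write \(s_J'\) for the type of \(J\) in \(\cT_{L'}\) and \(s_J\) for its type in \(\cT_L\).
We call a function of \((x,y)\) \emph{predictable at \(I\)} if, in both variables, it depends only on the coordinates before the window of \(I\).

\emph{Step 1: the correcting matrices.}
Let \(I\) have level \(\ell\leq L\).
Call an ordered pair \((J',J)\) of its children \emph{diagonal} if \(J'=J\) and \(\ell<L\).
For any other pair, \(s'_{J'}\) and \(s_J\) are points of the family \((s^\ell_{ij})\) with different indices.
For each unit \(B\in\cH\), Lemma~\ref{lem:directions} gives a set \(S(B)\) and matrices \(H_{J'J}(B)\), for \(J',J\) in the blocks indexed by \(S(B)\), such that \(\inp{H_{J'J}(B)}{B}=1\) and
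\begin{align*}
H_{JJ}(B)&\in\cW\otimes v(s_J),&\abs{H_{JJ}(B)}&\leq D_\ell^{c_1}&&\text{for a diagonal pair},\\
H_{J'J}(B)&\in\R\,w(s'_{J'})\otimes v(s_J),&\abs{H_{J'J}(B)}&\leq(D_\ell n_\ell)^{c_1}&&\text{for any other pair}.
\end{align*}
We fix these choices independently of \(L'\).

\emph{Step 2: the recursion.}
For each node \(I\) of level \(\ell\leq L\), we construct a kernel \(Q_I\) with values in \(\cW\otimes v(s_I)\) that is predictable at \(I\).
Put
\[ U_\ell=\sum_{I\text{ of level }\ell}Q_I\,\phi_I(x)\phi_I(y),\qquad U_{L+1}=0. \]
For a root, let \(Q_t=(M_1/n_0)\chi_t(x)\chi_t(y)\,w(0)\otimes v(1)\).
Then \(U_1\) is the left-hand side of \eqref{eq:kernel}.

Suppose that the kernels \(Q_I\) of level \(\ell\) are defined.
We define \(\cH\)-valued kernels \(\vartheta_I\) by running through all nodes of this level in their order.
Let \(B_I\) be the sum of \(\vartheta_{I'}\) over the earlier nodes \(I'\) of level \(\ell\), divided by its norm.
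Where that sum vanishes, let \(B_I\) be a fixed unit element of \(\cH\).
With \(S=S(B_I)\), put
\begin{equation}\label{eq:corrector}
C_I=\abs{Q_I}\sum_{J',J}H_{J'J}(B_I)\,d_{J'}^S(x)\phi_{J'}(x)\,d_J^S(y)\phi_J(y),\qquad \vartheta_I=Q_I\,\phi_I(x)\phi_I(y)-C_I,
\end{equation}
where \(J',J\) run over the children of \(I\) in the blocks indexed by \(S\).
By induction, \(\vartheta_I\) depends only on the coordinates up to \(I\).
Hence \(B_I\) and \(S\) are predictable at \(I\).

If \(\ell<L\) and \(J\) is a child of \(I\), put
\[ Q_J=\abs{Q_I}H_{JJ}(B_I)\,d_J^S(x)d_J^S(y) \]
where the block of \(J\) is indexed by \(S\), and put \(Q_J=0\) elsewhere.
This kernel has values in \(\cW\otimes v(s_J)\) and is predictable at \(J\).
The diagonal terms of all the \(C_I\) of level \(\ell\) add up to \(U_{\ell+1}\).
Every other term, extended by zero where it is absent, has the form
\[ h(x,y)\,x_{J'}y_J\,w(s'_{J'})\otimes v(s_J), \]
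where the scalar \(h\) depends only on the coordinates of \(x\) before \(J'\) and those of \(y\) before \(J\).
Such a term belongs to \(\sW_{L'}\otimes\sV_L\).
Let \(\Theta_\ell\) be the sum of \(\vartheta_I\) over level \(\ell\).
We have shown that \(U_\ell-\Theta_\ell-U_{\ell+1}\in\sW_{L'}\otimes\sV_L\), and we obtain \eqref{eq:kernel} by summing over \(\ell\).

For fixed \(x\), every term in \eqref{eq:corrector} belongs to \(\R^N\otimes\sV_L\).
The formulas defining \(\Theta_\ell\) involve \(x\) only through \(\pi_\ell(x)\), and they are the same for all \(L'>L\).
Thus \(\Theta_\ell(x,y)=\Theta_\ell^L(\pi_\ell(x),y)\).
We put \(\Theta^L_\ell(\pi,\cdot)=0\) if \(\pi\) does not occur for any \(L'>L\).

\emph{Step 3: the size of the coefficients.}
Fix \((x,y)\), and put
\[ m_\ell=\max_I\abs{Q_I},\qquad W_\ell=\sum_I\abs{Q_I}\bigl(a_I^*(x)+a_I^*(y)\bigr), \]
where \(I\) runs over level \(\ell\leq L\).
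By \eqref{eq:representation}, for \(\ell<L\) and a child \(J\) of \(I\) we have
\begin{equation}\label{eq:child}
\abs{Q_J}\leq D_\ell^{c_1}M_\ell^{-2}\abs{Q_I}\,a_I^*(x)\chi_J(x)\chi_J(y).
\end{equation}
Hence \eqref{eq:large-p} gives \(m_1\leq M_1^{-c_3}\) and \(m_{\ell+1}\leq m_\ell/M_\ell\).
The product \(M_1^{c_3}M_1\cdots M_{\ell-1}\) has at least \(c_3\) factors that are not smaller than \(M_\ell^{1/2}\): the first \(c_3\) factors if \(\ell\leq c_3\), and the last \(c_3\) factors otherwise.
Therefore
\begin{equation}\label{eq:max}
m_\ell\leq M_\ell^{-c_3/2}=M_\ell^{-2c_2-2}.
\end{equation}
By \eqref{eq:caps}, applied in both variables, and by \eqref{eq:child}, we have
\[ W_1\leq6\abs{w(0)}\beta_1,\qquad W_{\ell+1}\leq D_\ell^{c_1}M_\ell^{-2}\cdot2D_\ell(\Gamma_\ell+1)W_\ell\leq66D_\ell^{c_1+3}\beta_{\ell+1}W_\ell. \]
Thus \(W_\ell\leq D_\ell^{c\ell}\), where \(c\) depends only on \(v\) and \(w\).
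Since \(p\) is large, \(2c\ell\log_2(p+\ell)\leq(p+\ell)^2/4\) for all \(\ell\), and so
\begin{equation}\label{eq:total}
W_\ell\leq M_\ell^{1/4}.
\end{equation}

\emph{Step 4: the size of \(\Theta_\ell\).}
By Step~1, \eqref{eq:representation}, and \eqref{eq:domination}, we have
\begin{align*}
\inp{C_I}{B_I}&=\abs{Q_I}\bigl(P^S_{I,D_\ell}(x)-\gamma_\ell\bigr)\bigl(P^S_{I,D_\ell}(y)-\gamma_\ell\bigr)\\
&\geq\abs{Q_I}a_I(x)a_I(y)-\gamma_\ell\abs{Q_I}\bigl(a_I^*(x)+a_I^*(y)\bigr).
\end{align*}
Since \(\abs{\phi_I}=a_I\), it follows that
\[ \inp{\vartheta_I}{B_I}\leq\gamma_\ell\abs{Q_I}\bigl(a_I^*(x)+a_I^*(y)\bigr). \]
The sum \(C_I\) has at most \((D_\ell n_\ell)^2\) terms, and \(D_\ell n_\ell\leq M_\ell^5\) by \eqref{eq:large-p}.
Hence
\[ \abs{\vartheta_I}\leq\bigl(1+(D_\ell n_\ell)^{c_1+2}\bigr)\abs{Q_I}a_I^*(x)\leq M_\ell^{c_2}\abs{Q_I}a_I^*(x). \]
By Lemma~\ref{lem:blackwell}, \eqref{eq:max}, and \eqref{eq:total}, we conclude that
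\[ \abs{\Theta_\ell}\leq\gamma_\ell W_\ell+M_\ell^{c_2}(m_\ell W_\ell)^{1/2}\leq2^qM_\ell^{-3/4}+M_\ell^{-7/8}\leq M_\ell^{-1/2}, \]
again because \(p\) is large.
\end{proof}

The inequality \(L'>L\) is used to end the recursion.
At level \(L\), the two models have different types, so no diagonal term remains.

\section{Realization by oscillating fields}\label{sec:fields}

We now replace the coordinate \(x_I\) by a rapidly oscillating function of \(\inp{\xi_{s_I}}{z}\), \(z\in\R^d\).
Fix an open ball \(O\subseteq\R^d\) and pairwise disjoint open balls \(O_1,O_2,\ldots\subseteq O\), and put \(Y=L_\infty^{\bA}(O)\).

\begin{lemma}\label{lem:oscillation}
Let \(L\geq1\) and \(\eta>0\).
There are a linear map \(\cJ:\sV_L\to\bA C_c^\infty(O_L)\) and a linear map \(G\mapsto\mu_G\) from the \(\R^N\)-valued functions on \(\{-1,1\}^{\cT_L}\) into \(Y^*\) with the following properties.
\begin{enumerate}
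\item \(\norm{\cJ F}_\infty\leq2\norm F_\infty\) and \(\norm{\mu_G}\leq2\,\E\abs G\), and \(\mu_G(h)\) depends only on \(h|_{O_L}\).
\item \(\abs{\mu_G(\cJ F)-\E\inp GF}\leq\eta\norm G_\infty\norm F_\infty\).
\item If \(G\in\sW_L\), then \(\norm{\mu_G}\leq\eta\norm G_\infty\).
\end{enumerate}
\end{lemma}

We prove this lemma in \ref{app:oscillation}.
The following proposition contains everything about the models that is needed for the main theorems.

\begin{proposition}\label{prop:fields}
There are finite sets \(\Sigma_\ell\), \(\ell\geq1\), with the following property.
For each \(L\geq1\), there are a finite-dimensional space \(X_L\subseteq\bA C_c^\infty(O_L)\), vectors \(F_t^L\in X_L\) and \(g^L_{\ell,\sigma}\in X_L\) \((\ell\leq L)\), and functionals \(\mu_t^L\in Y^*\) and \(\nu^L_{\ell,\sigma}\in Y^*\) \((\ell<L)\), where \(1\leq t\leq n_0\) and \(\sigma\in\Sigma_\ell\), such that the following hold.
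\begin{enumerate}
\item \(\norm{F_t^L}\leq2\), \(\norm{g^L_{\ell,\sigma}}\leq2M_\ell^{-1/2}\), \(\sum_t\norm{\mu_t^L}\leq2\abs{w(0)}\), and \(\sum_\sigma\norm{\nu^L_{\ell,\sigma}}\leq2N\).
\item \(\mu_t^L(h)\) depends only on \(h|_{O_L}\), and \(\liminf_{L\to\infty}\sum_t\mu_t^L(F_t^L)\geq1/4\).
\item For each fixed \(L\), the tensor
\[ \sum_t\mu_t^{L'}\otimes F_t^L-\sum_{\ell=1}^L\sum_{\sigma\in\Sigma_\ell}\nu^{L'}_{\ell,\sigma}\otimes g^L_{\ell,\sigma} \]
tends to zero in the projective norm of \(Y^*\otimes X_L\) as \(L'\to\infty\).
\end{enumerate}
\end{proposition}

\begin{proof}
Let \(\cJ^L\) and \(G\mapsto\mu^L_G\) be given by Lemma~\ref{lem:oscillation} with \(\eta=1/L\), and put \(X_L=\cJ^L\sV_L\).
Let \(F_t^L=\cJ^L(f_t^Lv(1))\), and let \(\mu_t^L=\mu_G^L\) with \(G=(M_1/n_0)f_t^Lw(0)\).
Put \(\Sigma_\ell=\Pi_\ell\times\{1,\ldots,N\}\).
For \(\sigma=(\pi,r)\), let \(g^L_{\ell,\sigma}\) be the image under \(\cJ^L\) of the \(r\)-th row of \(\Theta_\ell^L(\pi,\cdot)\).
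Let \(\nu^L_{\ell,\sigma}=\mu^L_G\), where \(G\) is the indicator of \(\{\pi_\ell=\pi\}\) multiplied by the \(r\)-th unit vector of \(\R^N\).
Assertions (1) and (2) follow from Lemma~\ref{lem:oscillation}(1),(2), Lemma~\ref{lem:nondegenerate}, and Proposition~\ref{prop:kernel}.

By \eqref{eq:kernel}, the tensor in (3) is the image of \(\Xi\) under \(\mu^{L'}\otimes\cJ^L\), and \(\norm\Xi_\infty\leq M_1\abs{w(0)}+2\).
Fix a basis \((F_b)\) of \(\sV_L\), and write \(\Xi=\sum_bG_b\otimes F_b\) with \(G_b\in\sW_{L'}\).
For each \(x\), the vectors \(G_b(x)\) are the coefficients of \(\Xi(x,\cdot)\) in this basis.
Hence \(\norm{G_b}_\infty\) is bounded independently of \(L'\).
By Lemma~\ref{lem:oscillation}(3), we have \(\norm{\mu^{L'}_{G_b}}\to0\), which proves (3).
\end{proof}

By \eqref{eq:large-p} and Proposition~\ref{prop:fields}(1), for \(L'>L\) we have
\begin{equation}\label{eq:small}
\sum_{\ell=1}^L\sum_{\sigma}\norm{\nu_{\ell,\sigma}^{L'}}\norm{g^L_{\ell,\sigma}}\leq4N\sum_{\ell\geq1}M_\ell^{-1/2}\leq8NM_1^{-1/2}.
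\end{equation}

\section{Failure of the approximation properties}\label{sec:failure}

We state the two negative results for every space through which a certain inclusion factors.
In this form they are independent of boundary conditions and lower-order terms.
An operator \emph{factors through} \(X\) if it equals \(U_2U_1\) for bounded linear maps \(U_1\) into \(X\) and \(U_2\) defined on \(X\).

\subsection{Stable recovery of finite-dimensional models}

\begin{theorem}\label{thm:recovery}
Let \(\bA\) be constrained, let \(O\) be an open ball, and suppose that the inclusion \(C_0^{\bA}(O)\to L_\infty^{\bA}(O)\) factors through a Banach space \(X\).
There are \(\alpha,\theta>0\) and \(n_*\in\N\) such that, for all \(n\geq n_*\) and all \(m\in\N\), some subspace \(E\subseteq X\) with \(\dim E\leq n\) satisfies
\[ \delta_m^{n^\alpha}(B_E;X)\geq\frac\theta n. \]
In particular, \(k_X(n^\alpha,n)=\infty\) for \(n\geq n_*\), and \(X\) fails the UAP.
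The exponent \(\alpha\) depends only on \(\bA\).
\end{theorem}

\begin{proof}
Write the inclusion as \(U_2U_1\) with \(\norm{U_1}\leq1\), and put
\[ \alpha=\frac1{4c_3+9},\qquad \theta=\frac1{192\abs{w(0)}\norm{U_2}}. \]
For large \(n\), choose the largest \(p\) for which \(n_0\leq n\).
Increasing \(p\) by one replaces \(n_0\) by a number at most \(n_0^2\).
Hence \(n\leq n_0^2\), that is, \(M_1^{1/2}\geq n^{1/(4c_3+8)}\).

Let \(E_L=\Span\{U_1F_t^L:t\leq n_0\}\).
Suppose that, for some \(m\), we have \(\delta_m^{n^\alpha}(B_{E_L};X)<\theta/n\) for every \(L\).
Put \(\Lambda=\norm{U_2}n^\alpha\), \(\delta=\norm{U_2}\theta/n\), \(\tau=1/(2n_0)\), and \(Q=[0,\tau]^{n_0}\).
For \(c\in Q\), the vector \(F^L(c)=\sum_tc_tF_t^L\) has norm at most one.
We compose the coders with \(U_1\) and \(U_2\), rescale the norm of the coordinate space, and translate.
This gives normed spaces \(Z_L\) of dimension at most \(m\) and maps \(\cC_L:X_L\to Z_L\), \(\cR_L:Z_L\to Y\) with
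\[ \cC_L(0)=0,\qquad\Lip(\cC_L)\leq1,\qquad\Lip(\cR_L)\leq\Lambda,\qquad\sup_{c\in Q}\norm{\cR_L\cC_LF^L(c)-F^L(c)}\leq\delta. \]

We pass to a subsequence on which \(\dim Z_L=r\) is constant.
By Auerbach's lemma, we identify \(Z_L\) with \(\R^r\) so that its norm \(\norm\cdot_L\) lies between the \(\ell_\infty\)-norm and the \(\ell_1\)-norm.
By the Arzel\`a--Ascoli theorem, along a further subsequence these norms converge uniformly on bounded sets, and the maps \(c\mapsto\cC_LF^L(c)\) converge uniformly on \(Q\).
Thus we can fix \(L\) such that all later \(L'\) in the subsequence satisfy
\[ \norm\cdot_{L'}\leq2\norm\cdot_L,\qquad \Lambda\sup_{c\in Q}\bigl\|\cC_LF^L(c)-\cC_{L'}F^{L'}(c)\bigr\|_{L'}\leq\delta. \]
The map \(\cR_{L'}\cC_L:X_L\to Y\) is \(2\Lambda\)-Lipschitz and sends \(F^L(c)\) to within \(2\delta\) of \(F^{L'}(c)\).
By convolution on the finite-dimensional space \(X_L\), we obtain a smooth \(2\Lambda\)-Lipschitz map \(\Phi:X_L\to Y\) with \(\|\Phi(F^L(c))-F^{L'}(c)\|\leq3\delta\) on \(Q\).

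Let \(T:X_L\to Y\) be the average of the derivative \(\Phi'(F^L(c))\) over \(c\in Q\).
Then \(T\) is linear and \(\norm T\leq2\Lambda\).
By integrating first in the variable \(c_t\), we obtain
\[ \bigl\|TF_t^L-F_t^{L'}\bigr\|\leq\frac{6\delta}\tau\leq12\norm{U_2}\theta=\frac1{16\abs{w(0)}}. \]
By Proposition~\ref{prop:fields}(1),(2), it follows that
\[ \sum_t\mu_t^{L'}(TF_t^L)\geq\frac14-\frac18-o(1)\qquad(L'\to\infty). \]
By Proposition~\ref{prop:fields}(3) and \eqref{eq:small}, the same sum is at most \(16N\Lambda M_1^{-1/2}+o(1)\).
Therefore
\[ \frac18\leq16N\norm{U_2}\,n^{\alpha-1/(4c_3+8)}, \]
which is false when \(n\) exceeds a bound independent of \(m\).
\end{proof}

\subsection{The approximation property for bounded fields}

Let \(X_\infty\) be the \(\ell_\infty\)-sum of the spaces \(C_0^{\bA}(O_L)\), \(L\geq1\).
The balls \(O_L\) are disjoint and \(Y\) is weak-star closed.
Hence \((h_L)\mapsto\sum_Lh_L\) is an isometric inclusion \(\iota:X_\infty\to Y\).
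In this space the models of all depths are present at once.

\begin{theorem}\label{thm:AP}
Let \(\bA\) be constrained.
If \(\iota:X_\infty\to L_\infty^{\bA}(O)\) factors through a Banach space \(X\), then \(X\) fails the AP.
\end{theorem}

\begin{proof}
Choose \(p\) so large that \(8NM_1^{-1/2}<1/4\).
Let \(\mu_t\) and \(\nu_{\ell,\sigma}\) be the weak-star limits of \(\mu_t^{L'}\) and \(\nu_{\ell,\sigma}^{L'}\) along a free ultrafilter.
They satisfy the bounds in Proposition~\ref{prop:fields}(1).
Define elements of \(X_\infty\) by
\[ F_t=\sum_{L\geq1}F_t^L,\qquad g_{\ell,\sigma}=\sum_{L\geq\ell}g^L_{\ell,\sigma}. \]
Then \(\norm{g_{\ell,\sigma}}\leq2M_\ell^{-1/2}\).
For every \(h\in Y\), we have
\begin{equation}\label{eq:zero}
\sum_t\mu_t(h)F_t=\sum_{\ell\geq1}\sum_\sigma\nu_{\ell,\sigma}(h)g_{\ell,\sigma}.
\end{equation}
Indeed, the series converges absolutely in \(X_\infty\), and the two sides have the same \(L\)-th coordinate by Proposition~\ref{prop:fields}(3).

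For a bounded linear map \(T:X_\infty\to Y\), put
\[ \psi(T)=\sum_t\mu_t(TF_t)-\sum_{\ell\geq1}\sum_\sigma\nu_{\ell,\sigma}(Tg_{\ell,\sigma}). \]
By \eqref{eq:zero}, the functional \(\psi\) vanishes on operators of rank one, and hence on all finite-rank operators.
By Proposition~\ref{prop:fields}(2), we have \(\mu_t^{L'}(F_t)=\mu_t^{L'}(F_t^{L'})\) and
\[ \psi(\iota)\geq\frac14-8NM_1^{-1/2}>0. \]
Since each \(\Sigma_\ell\) is finite, the set
\[ K=\{0\}\cup\{F_t:t\leq n_0\}\cup\{M_\ell^{1/4}g_{\ell,\sigma}:\ell\geq1,\ \sigma\in\Sigma_\ell\} \]
is compact.
Moreover, \(\abs{\psi(T)}\leq C\sup_{f\in K}\norm{Tf}\), where \(C=2\abs{w(0)}+2N\sum_\ell M_\ell^{-1/4}<\infty\).
Thus every finite-rank \(T\) satisfies \(\sup_{f\in K}\norm{\iota f-Tf}\geq\psi(\iota)/C\).

If \(\iota=U_2U_1\) factored through a space with the AP, we could approximate its identity on \(U_1K\) by a finite-rank operator \(T_0\).
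Then \(T=U_2T_0U_1\) would contradict this bound.
\end{proof}

\subsection{Classification of the operators}

The next theorem shows that, among these spaces, the approximation properties hold only when there is no differential constraint.

\begin{theorem}\label{thm:classification}
Let \(\bA\) be a real homogeneous differential operator of order \(k\geq1\) with constant coefficients, and let \(\Omega\subseteq\R^d\) be nonempty, bounded, and open.
The following are equivalent.
\begin{enumerate}
\item \(C^{\bA}(\overline\Omega)\) has the UAP.
\item \(L_\infty^{\bA}(\Omega)\) has the AP.
\item \(\ran\bA(\xi)=V_{\bA}\) for some \(\xi\in\R^d\).
\item \(C^{\bA}(\overline\Omega)=C(\overline\Omega;V)\) for some subspace \(V\subseteq\R^N\).
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that (3) fails, and choose a ball \(O\subseteq\Omega\).
By extension by zero and restriction to \(O\), the inclusions in Theorems~\ref{thm:recovery} and~\ref{thm:AP} factor through \(C^{\bA}(\overline\Omega)\) and \(L_\infty^{\bA}(\Omega)\), respectively.
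Thus (1) and (2) fail.

Suppose that (3) holds.
The symbol has maximal rank on a dense set, and on this set \(\bA(\xi)^{\mathsf T}\) is injective on \(V_{\bA}\).
Let \(\lambda\) be a compactly supported \(V_{\bA}\)-valued measure with \(\bA^{\mathsf T}\lambda=0\).
Its Fourier transform is continuous and vanishes on a dense set, so \(\lambda=0\).
By the Hahn--Banach theorem, we obtain (4) with \(V=V_{\bA}\).
The same argument shows that the test fields with \(\bA^{\mathsf T}g=0\) are exactly those with values in \(V_{\bA}^\perp\).
Hence \(L_\infty^{\bA}(\Omega)=L_\infty(\Omega;V_{\bA})\), which has the AP.
Finally, (4) implies (1), since a nonzero space \(C(\overline\Omega;V)\) is isomorphic to a \(C(K)\) space.
\end{proof}

\section{Consequences for classical spaces and widths}\label{sec:consequences}

We return to the three cases in the introduction.
Here \(C^k(\overline\Omega)\) consists of the functions on \(\Omega\) whose derivatives of order at most \(k\) extend continuously to \(\overline\Omega\).

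\begin{corollary}\label{cor:smooth}
Let \(d\geq2\) and \(k\geq1\), and let \(\Omega\subseteq\R^d\) be nonempty, bounded, and open.
\begin{enumerate}
\item The conclusion of Theorem~\ref{thm:recovery} holds for \(C^k(\overline\Omega)\) and for the divergence-free fields in \(C(\overline\Omega;\R^d)\).
In particular, these spaces fail the UAP.
\item The space \(W^{k,\infty}(\Omega)\) and the space of divergence-free fields in \(L_\infty(\Omega;\R^d)\) fail the AP.
\end{enumerate}
\end{corollary}

\begin{proof}
Let \(O\subseteq\Omega\) be a ball, and let \(\bA=\nabla^k\).
By integration along segments, we have \(\norm u_{C^k}\leq C\norm{\nabla^ku}_\infty\) for \(u\in C_c^\infty(O)\).
Thus \(\nabla^ku\mapsto u\) extends to a bounded map \(U_1:C_0^{\bA}(O)\to C^k(\overline\Omega)\).
With \(U_2u=\nabla^ku|_O\), we obtain the factorization in Theorem~\ref{thm:recovery}.

An element of \(X_\infty\) has the form \((\nabla^ku_L)\), where \((u_L)\) is bounded in \(C^k(\R^d)\) and the derivatives of \(u_L\) of order at most \(k\) vanish outside \(O_L\).
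By dominated convergence, \(u=\sum_Lu_L\) belongs to \(W^{k,\infty}(\R^d)\) and may be differentiated term by term.
Hence \(\iota\) factors through \(W^{k,\infty}(\R^d)\) and through \(W^{k,\infty}(\Omega)\), and Theorem~\ref{thm:AP} applies.

For divergence-free fields, we use the second operator in Example~\ref{ex:operators}, extension by zero, and restriction to \(O\).
\end{proof}

For a pointed metric space \(\cM\), let \(\Lip_0(\cM)\) be the space of real Lipschitz functions that vanish at the base point.
Its canonical predual is the Lipschitz-free space \(\mathcal F(\cM)\).

\begin{corollary}\label{cor:lipschitz}
If \(\cM\) contains a bi-Lipschitz copy of a disc in \(\R^2\), then \(\Lip_0(\cM)\) fails the AP and \(\mathcal F(\cM)\) fails the UAP.
For a real Banach space \(Z\), the space \(\Lip_0(Z)\) has the AP if and only if \(\dim Z\leq1\).
\end{corollary}

\begin{proof}
Let \(j:O\to\cM\) be a bi-Lipschitz embedding of an open disc, and let \(\bA=\nabla\).
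By McShane's theorem \cite{McShane1934}, applied to the two coordinates of \(j^{-1}\), there is a Lipschitz map \(\varrho:\cM\to\R^2\) with \(\varrho\circ j=\operatorname{id}_O\).
Associate with an element of \(X_\infty\) the Lipschitz function \(u\) on \(\R^2\) from the preceding proof, and map it to \(u\circ\varrho\) minus its value at the base point.
Composing this map with \(\varphi\mapsto\nabla(\varphi\circ j)\), we obtain \(\iota\).
By Theorem~\ref{thm:AP}, the space \(\Lip_0(\cM)\) fails the AP.
Since the UAP passes to duals, \(\mathcal F(\cM)\) fails the UAP.
The last assertion follows because \(\Lip_0(\R)\) is isometric to \(L_\infty(\R)\).
\end{proof}

Finally, we combine the finite-dimensional models into one compact set.

\begin{corollary}\label{cor:widths}
Let \(X\) satisfy the hypothesis of Theorem~\ref{thm:recovery}; for example, let \(X=C^1([0,1]^2)\).
Let \((\varepsilon_n)\) and \((\eta_m)\) be positive nonincreasing sequences that tend to zero.
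There is a compact set \(K\subseteq X\) such that \(d_n(K;X)\leq\varepsilon_n\) for all \(n\geq1\) and, for every \(\Lambda\geq1\),
\[ \delta_m^\Lambda(K;X)\geq\eta_m\qquad\text{for all sufficiently large }m. \]
\end{corollary}

\begin{proof}
For \(j\geq n_*\), put \(\tau_j=\varepsilon_{j^2}\).
Choose a strictly increasing sequence \((m_j)\) such that \(\eta_m\leq\theta\tau_{j+1}/(j+1)\) for \(m>m_j\).
Let \(E_j\) be given by Theorem~\ref{thm:recovery} with \(n=j\) and \(m=m_j\).
The set \(K=\bigcup_{j\geq n_*}\tau_jB_{E_j}\) is compact.

Given \(n\), let \(j\geq n_*\) be minimal with \(j^2\geq n\).
The spaces \(E_i\) with \(n_*\leq i<j\) span a space of dimension less than \(n\), so \(d_n(K;X)\leq\tau_j\leq\varepsilon_n\).
If \(m_{j-1}<m\leq m_j\) and \(j^\alpha\geq\Lambda\), then by scaling we have
\[ \delta_m^\Lambda(K;X)\geq\tau_j\,\delta_{m_j}^{j^\alpha}(B_{E_j};X)\geq\frac{\theta\tau_j}{j}\geq\eta_m.\qedhere \]
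\end{proof}

Thus, in these norms, no width assumption alone gives a rate for stable encoders and decoders.
An error estimate for operator learning needs further information, such as additional smoothness or the conditions on linear factors in \cite{LiuShen2026}.

\appendix

\section{Selection of the directions}\label{app:directions}

We choose the directions at random.
A fixed element of \(\cH\) can then be almost orthogonal to only a bounded number of disjoint pairs of directions.

\begin{proof}[Proof of Lemma~\ref{lem:directions}]
Put \(\kappa=\dim\cH\) and \(q=6k+2\kappa\).
The constants below depend only on \(v\) and \(w\).
In an orthonormal basis of \(\cH\), let
\[ \Delta(s_1',s_1,\ldots,s_\kappa',s_\kappa)=\det\bigl(w(s_1')\otimes v(s_1),\ldots,w(s_\kappa')\otimes v(s_\kappa)\bigr). \]
By the definition of \(\cH\), this polynomial is not zero.
Hence there are \(C,\gamma>0\) such that the set \(\{\abs\Delta\leq\tau\}\cap[0,1]^{2\kappa}\) has measure at most \(C\tau^\gamma\) for every \(\tau>0\); see \cite{CarberyWright2001}.

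Choose \(s_{ij}\) independently and uniformly in \([(i-1)/D,i/D]\).
There are at most \((2Dn)^{2\kappa}\) ordered tuples of \(2\kappa\) distinct indices \((i,j)\), and each corresponding tuple of points has density at most \(D^{2\kappa}\).
By a union bound, for a sufficiently large constant \(c\) we can fix the points so that \(\abs\Delta\geq(Dn)^{-c}\) on all these tuples.

Let \(B\in\cH\) and \(\abs B=1\).
The columns of the determinant are uniformly bounded.
Hence, for each such tuple, the smallest singular value of the matrix is at least a constant multiple of \((Dn)^{-c}\).
Since \(Dn\geq2\), there is a constant \(c'\) such that some column has inner product with \(B\) of absolute value at least \((Dn)^{-c'}\).
Call an ordered pair of distinct indices \((i',j'),(i,j)\) \emph{bad} if
\[ \abs{\inp{w(s_{i'j'})\otimes v(s_{ij})}{B}}<(Dn)^{-c'}. \]
A maximal family of pairwise disjoint bad pairs has fewer than \(\kappa\) members, and every bad pair meets one of them.
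Thus, after removing at most \(2\kappa\) values of \(i\), no bad pair remains.
We obtain (2) by dividing \(w(s_{i'j'})\otimes v(s_{ij})\) by its inner product with \(B\).

The polynomial \(P(s)=\abs{Bv(s)}^2\) has degree at most \(2k\).
It is not zero, since otherwise \(B\) would be orthogonal to \(\cH\).
By compactness of the unit sphere of \(\cH\), its maximum \(P(s_*)\) on \([0,1]\) is at least a constant \(c''>0\).
Each complex root of \(P\) is at distance less than \(1/D\) from at most three of the intervals \([(i-1)/D,i/D]\).
We remove these at most \(6k\) values of \(i\).
If \(s\) lies in a remaining interval, then \(\abs{s_*-\zeta}\leq2D\abs{s-\zeta}\) for every root \(\zeta\).
Hence \(P(s)\geq c''(2D)^{-2k}\).
Since \(Bv(s)\in\cW\), the matrix \(H=P(s)^{-1}Bv(s)\otimes v(s)\) satisfies (1) for a sufficiently large \(c_1\).
We have removed at most \(q\) values of \(i\), and we let \(S\) consist of \(D-q\) of the remaining values.
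\end{proof}

\section{Transference to smooth fields}\label{app:oscillation}

The frequencies increase along the order of \(\cT_L\).
Each oscillation therefore sees the earlier ones as slowly varying coefficients.

\begin{proof}[Proof of Lemma~\ref{lem:oscillation}]
Choose \(\zeta,\zeta_0\in C_c^\infty(O_L)\) such that \(0\leq\zeta\leq1\), \(\zeta_0\geq0\), \(\int\zeta_0=1\), and \(\zeta=1\) on the support of \(\zeta_0\).
Let \(\varepsilon>0\).
Choose a smooth \(1\)-periodic function \(\rho:\R\to[-1,1]\) with \(\int_0^1\rho=0\) and \(\int_0^1\rho^2>1-\varepsilon\).
Let \(\rho^{[r]}\) be its \(r\)-th periodic primitive with mean zero.
For frequencies \(\lambda_I>0\) and \(A\subseteq\cT_L\), put
\[ \rho_I(z)=\rho(\lambda_I\inp{\xi_{s_I}}z),\qquad \rho_A=\prod_{I\in A}\rho_I,\qquad x_A=\prod_{I\in A}x_I. \]

We choose the frequencies successively.
Let \(k'\) be the degree of \(\bB\).
For a set \(A\) of nodes before \(I\), put
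\[ u_{A,I}=\lambda_I^{-k}\zeta\rho_A\,\rho^{[k]}(\lambda_I\inp{\xi_{s_I}}{\cdot})\,e,\qquad \varphi_{A,I}=\lambda_I^{-k'}\zeta_0\rho_A\,\rho^{[k']}(\lambda_I\inp{\xi_{s_I}}{\cdot}). \]
By the Leibniz rule and the Riemann--Lebesgue lemma, we can take \(\lambda_I\) so large that, for all sets \(A,A'\) of nodes before \(I\) and \(r=1,2\),
\begin{gather}
\norm{\bA u_{A,I}-\zeta\rho_A\rho_Iv(s_I)}_\infty\leq\varepsilon,\qquad \norm{\bB(\partial)\varphi_{A,I}-\zeta_0\rho_A\rho_Iw(s_I)}_{L_1}\leq\varepsilon,\label{eq:symbols}\\
\Bigl|\int\zeta_0\rho_A\rho_{A'}\Bigl(\rho_I^r-\int_0^1\rho^r\Bigr)\Bigr|\leq\varepsilon.\notag
\end{gather}
By removing the last node of \(A\cup A'\) repeatedly, for all \(A,A'\subseteq\cT_L\) we obtain
\begin{equation}\label{eq:moments}
\Bigl|\int\zeta_0\rho_A\rho_{A'}-\E\,x_Ax_{A'}\Bigr|\leq2\varepsilon\,\#\cT_L.
\end{equation}

For a function \(G\) on \(\{-1,1\}^{\cT_L}\), put
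\[ \widetilde G(z)=\sum_xG(x)\prod_{I\in\cT_L}\frac{1+x_I\rho_I(z)}2. \]
This is a convex combination of the values of \(G\), and \(\widetilde{x_A}=\rho_A\).
Define \(\mu_G(h)=\int\zeta_0\inp{\widetilde G}h\).
The nonzero functions \(x_Ax_Iv(s_I)\), with \(A\) a set of nodes before \(I\), form a basis of \(\sV_L\).
Define \(\cJ\) by sending such a function to \(\bA u_{A,I}\).

Below, the constants in \(O(\varepsilon)\) depend only on the finite-dimensional model, and not on \(\rho\) or the frequencies.
By \eqref{eq:symbols}, we have \(\|\cJ F-\zeta\widetilde F\|_\infty=O(\varepsilon)\norm F_\infty\).
By \eqref{eq:moments}, the integral of each weight in the definition of \(\widetilde G\) against \(\zeta_0\) is \(2^{-\#\cT_L}+O(\varepsilon)\).
These two estimates give (1) for small \(\varepsilon\).
By expanding \(G\) and \(F\) in the functions \(x_A\) and using \eqref{eq:moments} again, we obtain (2).

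Finally, \(\bA^{\mathsf T}\bB(\partial)\varphi_{A,I}=0\) by Lemma~\ref{lem:curves}, so the test field \(\bB(\partial)\varphi_{A,I}\) annihilates \(Y\).
By \eqref{eq:symbols}, we have \(\norm{\mu_G}\leq\varepsilon\) for \(G=x_Ax_Iw(s_I)\).
These functions span \(\sW_L\), and (3) follows for small \(\varepsilon\).
\end{proof}

\end{document}
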